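\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ba}{\bar{\alpha}}

\title{Exact Validity of Multi-model Conformal Prediction\\ in Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a single model and exchangeable data, online conformal prediction is exactly valid: its $p$-values are independent and uniform. Multi-model methods guard against distribution shift by choosing, in every round, one of $M$ models that share a growing calibration set. We ask which selection rules preserve exact validity, and at what cost. A deterministic rule preserves it if and only if it is a bandit algorithm, that is, it ignores everything except the conformal ranks of the models it actually used. Randomization does not remove the cost of this restriction. Although every model's loss is observed, the minimax pinball regret of exactly valid rules over $T$ rounds is $\Theta(\sqrt{MT})$. If the errors at one level need only be within total variation $\delta\le T^{-8}$ of their ideal law, it is $\Theta(\sqrt{T\min\{M,\ln(1/\delta)\}})$. The obstacle is the shared calibration set. By dividing the rounds into random layers, we obtain an exactly valid algorithm with regret $\mathcal{O}(\sqrt{|I|\ln(MT)})$ on every interval $I$ of every data sequence.
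\end{abstract}

\section{Introduction}
Online conformal prediction ranks each new non-conformity score among the earlier ones. For exchangeable data, the resulting $p$-values are independent and uniform \citep{vovk2002,vovk2005}. This property, called exact validity, says much more than average coverage. It makes the number of errors in every window binomial, and it is the basis of conformal test martingales.

When the distribution may shift, committing to one model is risky. The algorithms MOCP and SAMOCP of \citet{hs2024} calibrate $M$ models on the same history, compute the conformal rank of each new datum under all of them, and choose the next model by exponential weights. Their regret is logarithmic in $M$, and SAMOCP is designed to be strongly adaptive, meaning that its regret is small on every interval. Each of the $M$ models is exactly valid when used alone. Suppose that the anticipated shift never comes. Which rules for choosing among the models are still exactly valid, and how small can their regret be when a shift does come? This paper answers both questions.

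\medskip\noindent\textbf{Related work:}
Adaptive conformal methods control long-run coverage or pinball regret \citep{gibbs2021,bhatnagar2023}. Recent work studies training-conditional regret \citep{liang2026} and the cost of enforcing long-run coverage \citep{gui2026}. These criteria do not concern the joint law of the errors. For several online predictors, \citet{gasparin2024} obtain miscoverage $2\alpha$ under a correlation assumption, and they remark that independence of each model's own errors is not enough for their guarantee. \citet{hegazy2025} obtain miscoverage $\alpha e^{\eta}+\tau$ for $(\eta,\tau)$-stable selection.

In the batch setting, \citet{yang2024} bound the selection bias or remove it by splitting the data. \citet{liang2024} remove it by a selection that is symmetric in the calibration points and the hypothesized test point. A symmetric rule cannot favor recent data. \citet{barber2023} allow order-dependent algorithms through a random swap, with a marginal guarantee. \citet{choe2024} study the related difficulty that evidence valid in one filtration may be invalid in a finer one. Closest to our positive result, \citet{lu2025} keep null conformal $p$-values independent while choosing the score from non-null observations, which lie outside the calibration set. In our problem every observation needs a valid $p$-value. To our knowledge, no earlier work characterizes the exactly valid selection rules, determines their regret, or combines exact validity with strongly adaptive model selection.

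\medskip\noindent\textbf{Contributions.} Our results are the following.\\
\textbf{I)} With a shared calibration set, the deterministic exactly valid rules are precisely the bandit rules. No rule that is exactly valid for each value of its random seed can be strongly adaptive, even for two models.\\
\textbf{II)} For arbitrary randomized rules we determine the minimax regret up to a factor depending only on $\alpha$. Exact validity raises the dependence on $M$ from logarithmic to $\sqrt{M}$. The lower bound needs validity at only one level, and it also holds for conservative validity. We determine the rate under a small violation of validity as well.\\
\textbf{III)} We introduce \textbf{L}ayered \textbf{MOCP} (LMOCP), which is exactly valid and strongly adaptive, with logarithmic dependence on $M$. It can optimize set size as well as pinball loss.

\section{Preliminaries}
\label{sec:prelim}
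The data are $Z_t=(X_t,Y_t)$ for $t\in[T]$, with labels in $[K]$. There are $M\ge2$ fixed models with scores $S^m(x,y)\in(0,1)$. The target miscoverage is $\alpha\in(0,1/2)$, and $H:=1+\ln T$. All data sets and sequences are \emph{tie-free}: no model gives two of their members the same score. For the negative results, we assume that every vector in $(0,1)^M$ is the score vector of some datum. This expresses that nothing is known about how the models are related.

For a finite data set $B$ and $b\in B$, let $\rk_m(b;B)$ be the number of $b'\in B$ with $S^m(b')\ge S^m(b)$. Define
\[
r_t^m=\rk_m(Z_t;\{Z_1,\dots,Z_t\}),\qquad \ba_t^m=r_t^m/t .
\]
Let $C^m_a(X_t)$ be the usual conformal set of model $m$ at level $a$, calibrated on $Z_1,\dots,Z_{t-1}$. It contains $Y_t$ exactly when $a<\ba_t^m$.

A \emph{selector} chooses a model $m_t\in[M]$ and a level $\alpha_t\in[0,1]$ as functions of $Z_1,\dots,Z_{t-1}$ and a random seed $\omega$ that is independent of the data. It therefore has full information about the past. MOCP and SAMOCP are selectors once their levels are clipped to $[0,1]$. Following \citet{hs2024}, we use the pinball loss $L(x,a)=\alpha(x-a)+(a-x)_+$, which is $1$-Lipschitz in each argument. The regret on an interval $I\subseteq[T]$ is
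\[
\Reg(I)=\sup\Big\{\E\sum_{t\in I}L(\ba_t^{m_t},\alpha_t)-\min_{m\in[M],\,a\in[0,1]}\sum_{t\in I}L(\ba_t^m,a)\Big\},
\]
where the supremum is over fixed data sequences and the expectation is over the seed.

The $p$-value of the selected model and its error at the target level are
\[
p_t=(r_t^{m_t}-U_t)/t,\qquad err_t=\I[p_t\le\alpha].
\]
The $U_t$ are the usual independent uniform smoothing variables, and they are used for nothing else. Each property below is required for every $n\le T$ and every exchangeable $(Z_1,\dots,Z_n)$. A selector is
\begin{itemize}
\item \emph{exact} if $p_1,\dots,p_n$ are independent and uniform on $[0,1]$;
\item \emph{seedwise exact} if it is exact for each fixed value of $\omega$;
\item \emph{$\delta$-valid} if the law of $(err_1,\dots,err_n)$ is within total variation $\delta$ of $\mathrm{Ber}(\alpha)^{\otimes n}$;
\item \emph{conservative} if $\P((err_1,\dots,err_n)\in E)\le\mathrm{Ber}(\alpha)^{\otimes n}(E)$ for every increasing $E\subseteq\{0,1\}^n$.
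\end{itemize}
For deterministic selectors the first two notions agree. An exact selector is $0$-valid and conservative. Exactness is equivalent to the selected ranks $r_t^{m_t}$ being independent and uniform on $[t]$. Every exchangeable law is a mixture of uniformly random orderings of fixed sets, so it suffices to check each property on such orderings.

\section{Methodology}
Subsection~\ref{sec:shared} determines what is possible when all models are calibrated on the whole history. Subsection~\ref{sec:layered} changes the calibration sets and recovers strong adaptivity.

\subsection{Exact Model Selection with a Shared Calibration Set}
\label{sec:shared}
Call a selector a \emph{bandit rule} if $m_t$ is a function of $\omega$ and the previously selected ranks $r_1^{m_1},\dots,r_{t-1}^{m_{t-1}}$ alone. The following theorem is proved in Appendix~\ref{pr:char}.

\begin{theorem}\label{thm:char}
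(i) A selector is seedwise exact if and only if it is a bandit rule.\\
(ii) Fix $t$. If $p_t$ is uniform under every exchangeable law of $(Z_1,\dots,Z_t)$, then the distribution of $m_t$ is the same under all such laws.
\end{theorem}

By part (ii), an exact selector cannot learn from i.i.d.\ data which model has the smallest sets. Part (ii) also shows that MOCP with three models is not exact in round $3$. If all three models order $Z_1,Z_2$ alike, then $\P(m_3=3)=1/3$. If model $3$ reverses the order and the two points arrive in random order, then
\[
\P(m_3=3)=\frac12\Big(\frac{x}{x+2}+\frac1{1+2x}\Big),
\]
where $x$ is the ratio of the weight multipliers for the two possible ranks in round $2$. This exceeds $1/3$ unless $x=1$, and $x\ne1$ for the parameters used by \citet{hs2024}.

Bandit algorithms cannot be strongly adaptive \citep{daniely2015}. Part (i) transfers this obstruction to our full-information problem (see Appendix~\ref{pr:adaptive}).

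\begin{corollary}\label{cor:adaptive}
Let a seedwise exact selector satisfy $\Reg([T])\le R$ with $R\ge0$, and suppose that $\ell:=\lfloor\alpha T/(16(R+2H))\rfloor\ge1$. Then some interval $I$ of length $\ell$ has $\Reg(I)\ge\alpha\ell/8-H$.
\end{corollary}

Thus regret $\tilde{\mathcal O}(\sqrt T)$ on $[T]$ forces linear regret on an interval of length $\tilde\Omega(\sqrt T)$.

Algorithm~\ref{alg:bandit} is a bandit rule that learns both the model and the level. It uses the Poly-INF algorithm of \citet{audibert2009}, which has the following guarantee \citep[Chapter~5]{bubeck2012}. With $n$ arms and losses in $[0,1]$ that may depend on past play, it gives every arm positive probability, and its expected regret to each fixed arm is at most $2\sqrt{2nT}$. We give each model two arms, whose relative weights encode its level.

\begin{algorithm}[ht]
\caption{Bandit MOCP}\label{alg:bandit}
\begin{algorithmic}
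\REQUIRE An instance of Poly-INF with arms $[M]\times\{0,1\}$.
\FOR{$t\in[T]$}
\STATE Obtain its distribution $x_t$ and set $a_t^m=x_t(m,1)/(x_t(m,0)+x_t(m,1))$ for $m\in[M]$.
\STATE Draw $(m_t,i_t)\sim x_t$ and predict with model $m_t$ at level $\alpha_t=a_t^{m_t}$.
\STATE Observe $Y_t$ and return the loss $\frac12+\frac12\big(\I[\ba_t^{m_t}<\alpha_t]-\alpha\big)(i_t-\ba_t^{m_t})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:char}(i) leaves several possible ways to do better. A selector might be exact only on average over its seed, or valid only at the target level, or merely conservative. The next theorem shows that none of these improves the rate. The proof is in Appendices~\ref{pr:lower} and~\ref{pr:upper}.

\begin{theorem}\label{thm:minimax}
Let $T\ge24/\alpha$, $2\le M\le T$ and $0\le\delta\le T^{-8}$. Put $d=\min\{M,\ln(1/\delta)\}$, with $d=M$ if $\delta=0$.\\
(i) Every $\delta$-valid selector has
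\begin{equation}\label{eq:lower}
\Reg([T])\ge\frac{\alpha^2(1/2-\alpha)^2}{120}\sqrt{dT}-2H .
\end{equation}
Every conservative selector satisfies \eqref{eq:lower} with $d=M$.\\
(ii) Algorithm~\ref{alg:bandit} is seedwise exact and has $\Reg([T])\le8\sqrt{MT}$. For $\delta>0$, some $\delta$-valid selector has $\Reg([T])=\mathcal O(\sqrt{T\ln(1/\delta)})$.
\end{theorem}

For fixed $\alpha$ and large $T$, the minimax regret is therefore $\Theta(\sqrt{dT})$. The comparator in the proof of \eqref{eq:lower} uses level $\alpha$. The bound thus also applies to a selector that keeps $\alpha_t=\alpha$ and competes only with the $M$ models at that level.

The hard instance would be easy without the validity constraint. All models order the data alike, except for one that reverses the order. For $M\ge3$, two observations reveal which one it is. We show that a valid selector cannot act on this knowledge, and so must search for that model as a bandit algorithm would.

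\subsection{Exact Model Selection with Layered Calibration Sets}
\label{sec:layered}
These obstructions arise because the same data guide the selection and calibrate the sets. A simple split into two streams does not remove them. If each stream selects models for the other, the dependence is circular. If only one stream selects for the other, the first has no guidance of its own.

We use an infinite hierarchy of streams of geometrically decreasing size. Fix $\epsilon\in(0,1/2]$. Each round independently receives a \emph{layer} $k_t\in\{0,1,\dots\}$, with probabilities
\begin{equation}\label{eq:layers}
\pi_0=1-\epsilon,\qquad \pi_k=\epsilon2^{-k}\quad(k\ge1).
\end{equation}
A round is calibrated within its own layer, and its model is chosen using deeper layers only. Deep layers learn slowly, but they are rarely used. The layers are part of the seed.

For $D\subseteq[t-1]$, define
\[
\ba_t^m(y;D)=\frac{1+|\{s\in D:S^m(Z_s)\ge S^m(X_t,y)\}|}{|D|+1}.
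\]
We allow any loss of the form
\[
c_t(m,a;D)=\Phi\big(Z_t,a,\ba_t^m(\cdot\,;D)\big)\in[0,1],
\]
where $\Phi$ is $\lambda$-Lipschitz in its last argument for the supremum norm. Levels come from a set $\mathcal G\subseteq[0,1]$ of at most $T$ points. Each layer has a learner over the actions $[M]\times\mathcal G$, namely the full-information learner of Lemma~\ref{lem:prod} in Appendix~\ref{pr:layered}.

\begin{algorithm}[ht]
\caption{Layered MOCP (LMOCP)}\label{alg:layered}
\begin{algorithmic}
\REQUIRE $\epsilon\in(0,1/2]$, levels $\mathcal G$, and learners $\mathcal A_0,\mathcal A_1,\dots$, created when first needed.
\FOR{$t\in[T]$}
\STATE Draw $k_t$ from \eqref{eq:layers} and set $D_t=\{s<t:k_s=k_t\}$.
\STATE Draw $(m_t,\alpha_t)$ from the current distribution of $\mathcal A_{k_t}$.
\STATE Observe $X_t$ and put $p_t(y)=\ba_t^{m_t}(y;D_t)-U_t/(|D_t|+1)$.
\STATE Output $C_t=\{y:p_t(y)>\alpha_t\}$. Observe $Y_t$ and record $p_t=p_t(Y_t)$.
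\FOR{$k<k_t$}
\STATE Update $\mathcal A_k$ with the loss vector $c_t(\cdot,\cdot\,;\{s<t:k_s>k\})$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In expectation, a round updates $2\epsilon$ learners and is calibrated on at least a fraction $(1-\epsilon)^2$ of the history. In the next theorem, proved in Appendix~\ref{pr:layered}, the comparator still uses the whole history.

\begin{theorem}\label{thm:layered}
(i) Algorithm~\ref{alg:layered} is seedwise exact: for exchangeable data and each fixed seed, its $p$-values are independent and uniform.\\
(ii) For every data sequence, interval $I\subseteq[T]$ and pair $(m,a)\in[M]\times\mathcal G$,
\begin{equation}\label{eq:layered}
\E\sum_{t\in I}c_t(m_t,\alpha_t;D_t)-\sum_{t\in I}c_t(m,a;[t-1])\le(7+24\lambda)\sqrt{\frac{|I|\ln(2MT)}{\epsilon}} .
\end{equation}
\end{theorem}

Part (i) holds for arbitrary learners $\mathcal A_k$, however strongly they depend on the order of their inputs. Two choices of loss are of particular interest.

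\emph{Pinball loss.} Take $\Phi((x,y),a,v)=L(v(y),a)$ and $\mathcal G=\{1/T,\dots,1\}$. Then $\lambda=1$, and rounding a comparator level to $\mathcal G$ costs at most $1$. The regret against the best model and level on $I$ is at most $32\sqrt{|I|\ln(2MT)/\epsilon}$.

\emph{Set size.} Take $\mathcal G=\{\alpha\}$, fix $\gamma\in(0,\alpha)$, and let $\Phi=K^{-1}\sum_y\min\{1,(v(y)-\alpha+\gamma)_+/\gamma\}$. Each summand lies between $\I[v(y)>\alpha]$ and $\I[v(y)>\alpha-\gamma]$, and $\lambda=1/\gamma$. Hence, on every sequence and interval,
\[
\E\sum_{t\in I}|C_t|\le\min_m\sum_{t\in I}|C^m_{\alpha-\gamma}(X_t)|+K\Big(7+\frac{24}{\gamma}\Big)\sqrt{\frac{|I|\ln(2MT)}{\epsilon}} .
\]
On exchangeable data, the errors of these same sets are independent $\mathrm{Ber}(\alpha)$ variables.

\section*{Conclusion}
With a shared calibration set, exact validity makes model selection as hard as a bandit problem, even though all losses are observed. Layered calibration restores strongly adaptive full-information rates and keeps the $p$-values independent and uniform.

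Our results are theoretical, and their scope has limits. The lower bounds concern the finite-sample law of the errors, for models chosen from past data. They do not imply a loss of long-run coverage, and they do not apply to selection that depends on the current input or candidate label. We make no coverage claim for LMOCP on non-exchangeable data. The minimax rate for $\delta>T^{-8}$ and the optimal dependence on $\epsilon$ remain open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:char}, characterization of exact selectors}
\label{pr:char}
For a data set $B$, write $b_k^m(B)$ for its element of rank $k$ under model $m$.

\begin{lemma}\label{lem:rigid}
Let $f$ assign a probability vector $(f_m(A))_{m\in[M]}$ to every tie-free set $A$ of size $t-1$. Suppose that
\begin{equation}\label{eq:balance}
\sum_{m=1}^M f_m\big(B\setminus\{b_k^m(B)\}\big)=1
\end{equation}
for every tie-free $B$ of size $t$ and every $k\in[t]$. Then $f$ is constant.
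\end{lemma}
\begin{proof}
We may assume $t\ge2$. Fix $j\in[M]$ and a tie-free set $C$ of size $t-2$. Suppose that $B=C\cup\{a,b\}$ is tie-free and
\begin{equation}\label{eq:move}
\rk_m(b;B)=\rk_j(a;B)\quad\text{for all }m\ne j .
\end{equation}
For this common rank, \eqref{eq:balance} reads $f_j(C\cup\{b\})+\sum_{m\ne j}f_m(C\cup\{a\})=1$. Therefore $f_j(C\cup\{b\})=f_j(C\cup\{a\})$.

Now let $C\cup\{a\}$ and $C\cup\{a'\}$ be any two tie-free sets of size $t-1$. Choose $b$ whose $j$th score exceeds those of $C\cup\{a\}$. This fixes $\rk_j(a;B)$, and we choose the other scores of $b$ to satisfy \eqref{eq:move}. Choose $b'$ for $a'$ in the same way. Finally, choose $c$ below all of $C\cup\{b,b'\}$ under model $j$ and above all of it under every other model. The pairs $(b,c)$ and $(b',c)$ satisfy \eqref{eq:move} with common rank $1$. Hence
\[
f_j(C\cup\{a\})=f_j(C\cup\{b\})=f_j(C\cup\{c\})=f_j(C\cup\{b'\})=f_j(C\cup\{a'\}).
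\]
So $f_j$ is unchanged when one element is replaced. Any two tie-free sets of size $t-1$ are connected by such replacements, through a third set that has no ties with either.
\end{proof}

\noindent\textbf{Bandit rules are seedwise exact.} This direction adapts the argument of \citet{vovk2002}. Fix the seed. We show by induction on $t$ that, for a uniform ordering of any set $B$ of size $t$, the string of selected ranks is uniform on $[1]\times\dots\times[t]$. Given $Z_t=b$, the earlier data form a uniform ordering of $B\setminus\{b\}$. Their selected ranks are therefore uniform whatever $b$ is. Thus $Z_t$ is uniform on $B$ and independent of those ranks. The ranks determine $m_t$, so $\rk_{m_t}(Z_t;B)$ is conditionally uniform on $[t]$.

\medskip\noindent\textbf{Seedwise exact selectors are bandit rules.} Fix the seed. For each set of size $n\le T$, the selector maps its $n!$ orderings to the $n!$ possible strings of selected ranks. Exactness makes this map a bijection.

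Fix a string $\mathbf r$ of length $t-1$. For $|A|=t-1$, let $f(A)$ be the point mass at the model chosen in round $t$ after the unique ordering of $A$ that produces $\mathbf r$. Let $|B|=t$. For each $b\in B$, exactly one ordering of $B$ ends in $b$ and produces a string beginning with $\mathbf r$. The left side of \eqref{eq:balance} thus counts the orderings of $B$ that produce $(\mathbf r,k)$, and this count is $1$. By Lemma~\ref{lem:rigid}, $m_t$ depends on the past data only through $\mathbf r$.

\medskip\noindent\textbf{Part (ii).} Let $f_m(A)$ be the probability that $m_t=m$ when the first $t-1$ data form a uniform ordering of $A$. For a uniform ordering of $B$, the left side of \eqref{eq:balance} equals $t\,\P(r_t^{m_t}=k)=1$. Lemma~\ref{lem:rigid} gives the claim.\qed

\subsection{Proof of Corollary~\ref{cor:adaptive}, failure of strong adaptivity}
\label{pr:adaptive}
We use the block argument of \citet{daniely2015}. Any array of ranks can be realized sequentially, by placing each new score at the midpoint of the appropriate gap. The data up to time $t$ then depend only on the ranks up to time $t$.

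Let $\xi_t\in\{0,1\}$ be independent fair coins. If $\xi_t=0$, give every model rank $1$. Otherwise give model $1$ rank $\lceil t/2\rceil$ and all others rank $t$. Then $\ba_t^1$ is within $1/t$ of $\xi_t/2$, and every other $\ba_t^m$ is within $1/t$ of $\xi_t$. Since $\alpha<1/2$, for $x\in[0,1]$ we have $\min_a\E L(\xi_tx,a)=\alpha x/2$, attained at $a=0$.

Let $N$ count the rounds with $m_t\ne1$. Comparison with model $1$ at level $0$ gives $\alpha\,\E N/4-2H\le R$. There are $\lfloor T/\ell\rfloor\ge8(R+2H)/\alpha\ge2\E N$ disjoint intervals of length $\ell$. On one of them, say $I$, the selector uses only model $1$ with probability at least $1/2$.

Change the data by setting $r_t^2=t$ for all $t\in I$. Model $2$ at level $1$ now has zero loss on $I$. By Theorem~\ref{thm:char}(i), the selected models are unchanged up to and including the first round of $I$ in which $m_t\ne1$. Hence $\P(m_t=1)\ge1/2$ for every $t\in I$. As $\xi_t$ is independent of $(m_t,\alpha_t)$, the expected loss in each such round is at least $\alpha/8-1/t$. Summing over $I$ and fixing a worst realization of the coins proves the claim.\qed

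\subsection{Proof of Theorem~\ref{thm:minimax}(i), lower bound}
\label{pr:lower}
The \emph{pattern} of a data set or sequence is the collection of the $M$ orders that the models induce on it. A selector is \emph{rank-only} if it uses the past data only through their pattern, or equivalently through $(r_s^m)_{s<t,\,m\in[M]}$. We first reduce to such selectors, in the spirit of the Ramsey argument of \citet{moran1985}.

\begin{lemma}\label{lem:rankonly}
For every $\delta$-valid selector there is a rank-only $\delta$-valid selector with no larger $\Reg([T])$. For every conservative selector there is a rank-only $0$-valid selector with no larger $\Reg([T])$.
\end{lemma}
\begin{proof}
For a data sequence $z$ and $\mathbf m\in[M]^t$, put
\[
P_t(\mathbf m\mid z)=\P(m_{1:t}=\mathbf m),\qquad A_t(\mathbf m\mid z)=\E\big[\alpha_t\,\I[m_{1:t}=\mathbf m]\big].
\]
Both depend only on the first $t-1$ entries of $z$. Fix $s_1<s_2<\cdots$ in $(0,1)$, and fix one datum for each score vector in $\{s_1,s_2,\dots\}^M$. Represent a pattern by permutations $\sigma=(\sigma^m)_{m\in[M]}$ of $[T]$. Given an integer array $\mathbf n$ with $n_1^m<\dots<n_T^m$ for each $m$, let $z(\sigma,\mathbf n)$ be the sequence whose $t$th datum has $m$th score $s_i$, where $i=n^m_{\sigma^m(t)}$.

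Fix a non-principal ultrafilter on $\mathbb N$. Apply the iterated ultralimit
\[
\lim_{n_1^1}\cdots\lim_{n_T^1}\ \cdots\ \lim_{n_1^M}\cdots\lim_{n_T^M}
\]
to $P_t(\mathbf m\mid z(\sigma,\mathbf n))$ and $A_t(\mathbf m\mid z(\sigma,\mathbf n))$, and call the results $P_t^*$ and $A_t^*$. Variables that do not occur in the first $t-1$ data drop out, and the remaining limits keep their order. So $P_t^*$ and $A_t^*$ depend on $\sigma$ only through the pattern of those data.

The relations $\sum_mP_t((\mathbf m,m)\mid z)=P_{t-1}(\mathbf m\mid z)$ and $0\le A_t\le P_t$ pass to the limit. We may therefore define a rank-only selector that draws $m_t$ with probabilities $P_t^*/P_{t-1}^*$ and uses the level $A_t^*/P_t^*$.

The function $L$ is convex and positively homogeneous. By Jensen's inequality, the original expected loss in round $t$ is at least
\[
\sum_{\mathbf m\in[M]^t}L\big(P_t(\mathbf m\mid z)\,\ba_t^{\mathbf m_t},\,A_t(\mathbf m\mid z)\big).
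\]
The ranks depend only on $\sigma$, so the limit of this expression is the new selector's expected loss. The comparator losses also depend only on $\sigma$. Thus the regret does not increase.

Next, permute the first $n$ entries of $z(\sigma,\mathbf n)$ uniformly. Each permuted sequence has the form $z(\sigma',\mathbf n)$. The law of the first $n$ errors is a linear function of the corresponding values of $P_n$, with coefficients depending only on $\sigma$. The new error law is consequently a limit of original error laws. Both $\delta$-validity and conservativeness are closed conditions, so they are preserved.

Finally, consider a conservative rank-only selector. Let the $M$ models order $n$ data by independent uniform permutations, realized on the scores $s_1,\dots,s_n$. All the $r_t^m$ are then independent and uniform, so the errors have law exactly $\mathrm{Ber}(\alpha)^{\otimes n}$. This data law is a finite mixture of uniform orderings in which every pattern of an $n$-set has positive weight. For an increasing event, each component has probability at most the Bernoulli probability, and the mixture attains it. Hence every component attains it. Increasing events determine a law on $\{0,1\}^n$, so the selector is $0$-valid.
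\end{proof}

From now on the selector is rank-only and $\delta$-valid. Let $\P_0$ be the law of its run on a uniform ordering of a $T$-set that all models order alike. For $j\in[M]$, define $\P_j$ in the same way, except that model $j$ reverses the common order of the others. The next lemma says that the selector cannot favor model $j$ under $\P_j$, even given its past errors.

\begin{lemma}\label{lem:hide}
For every $t\le T$, $j\in[M]$ and $[0,1]$-valued function $g$ of $(err_1,\dots,err_{t-1})$,
\[
\Big|\E_j\big[g\,\I[m_t=j]\big]-\E_0\big[g\,\I[m_t=j]\big]\Big|\le2t^2\delta/\alpha .
\]
\end{lemma}
\begin{proof}
We interpolate between the two patterns. Let $B(u,v)$ consist of $u$ red and $v$ blue points. All models other than $j$ share one order, with ranks $\rk_0$, in which the red points lie below the blue points. Under model $j$ the red points lie above the blue points. The two orders agree among the red points and are opposite among the blue points. Deleting a red point leaves the pattern $B(u-1,v)$, and deleting a blue point leaves $B(u,v-1)$.

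For $|A|=t-1$, let $F(A)=\E[g\,\I[m_t=j]]$ and $G(A)=\E g$ under a uniform ordering of $A$. We must compare $F(B(0,t-1))$ with $F(B(t-1,0))$. Let $\mu$ be the mean of $g$ under independent $\mathrm{Ber}(\alpha)$ errors, so that $|G(A)-\mu|\le\delta$. The probability of an error in round $t$ at rank $r$ is $\kappa(r)=\min\{1,(\alpha t-r+1)_+\}$, and $\sum_{r\le u}\kappa(r)=\min\{u,\alpha t\}$.

Take a uniform ordering of $B=B(u,v)$, where $u,v\ge1$ and $u+v=t$. Conditioning on the last point gives
\[
\E[g\cdot err_t]=\frac1t\sum_{b\in B}G(B\setminus\{b\})\,\kappa(\rk_0 b)
+\frac1t\sum_{b\in B}F(B\setminus\{b\})\big(\kappa(\rk_jb)-\kappa(\rk_0b)\big),
\]
with ranks taken in $B$. The left side and the first term on the right are each within $\delta$ of $\alpha\mu$. So the last term has absolute value at most $2\delta$.

The differences $\kappa(\rk_jb)-\kappa(\rk_0b)$ sum to zero over $B$. Over the red points they sum to
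\[
\min\{u,\alpha t\}+\min\{v,\alpha t\}-\alpha t=\min\{u,\,v,\,\alpha t,\,(1-\alpha)t\}\ge\alpha .
\]
Since $F$ depends only on the pattern, $|F(B(u-1,v))-F(B(u,v-1))|\le2t\delta/\alpha$. Summing over $u=1,\dots,t-1$ proves the lemma.
\end{proof}

The rest of the proof uses Lemma~\ref{lem:hide} in place of the limited feedback in the bandit lower bound of \citet{auer2002}. Put
\[
\theta=\frac{1/2-\alpha}{15}\sqrt{d/T},\qquad \psi(x)=1-\theta\big(\I[x\le\alpha]-\alpha\big).
\]
Then $\theta^2T\le d/900$, and $\psi$ is a probability density on $[0,1]$ with $\psi\ge1/2$.

\medskip\noindent\textbf{Step 1: a rarely selected model.} Under each of $\P_0,\dots,\P_M$, the pattern is determined by the ranks $r_t$ in the common order. These are independent and uniform on $[t]$, and under $\P_j$ model $j$ has rank $t+1-r_t$. Since the selector is rank-only, $p_t$ is uniform given the seed and the earlier ranks and smoothing variables. Therefore $W_t=\prod_{s\le t}\psi(p_s)$ is a martingale with mean $1$ and $\E W_t^2\le e^{\theta^2T}$. It is a function of the errors alone.

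Let $Q_j'$ have density $W_T$ with respect to $\P_j$, and put $\Lambda=Te^{\theta^2T}$. Use $W\le\min\{W,\Lambda\}+W^2/\Lambda$, and apply Lemma~\ref{lem:hide} with $g=\min\{W_{t-1},\Lambda\}/\Lambda$. This gives
\[
Q_j'(m_t=j)=\E_j\big[W_{t-1}\I[m_t=j]\big]\le\E_0\big[W_{t-1}\I[m_t=j]\big]+\frac{2\Lambda T^2\delta}{\alpha}+\frac1T .
\]
As $e^{\theta^2T}\delta\le\sqrt\delta\le T^{-4}$, the last two terms total at most $3/(\alpha T)$. The first term sums to $1$ over $j$. Let $N_j$ count the rounds with $m_t=j$. We can then fix $j$ such that
\begin{equation}\label{eq:count}
\E_{Q_j'}N_j\le T/M+3/\alpha .
\end{equation}

\noindent\textbf{Step 2: data independent of the seed.} Under $Q_j'$ the data may depend on the seed, so we pass to a nearby law. Define $V_t=p_t$ if $m_t\ne j$, and $V_t=1-p_t$ if $m_t=j$. Under $\P_j$, the $V_t$ are independent, uniform and independent of $\omega$. In both cases $r_t=\lceil tV_t\rceil$ almost surely, so the run is a function of $(\omega,V_1,\dots,V_T)$.

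Let $Q_j$ have density $\prod_t\psi(V_t)$ with respect to $\P_j$. Under $Q_j$, the $V_t$ are i.i.d.\ with density $\psi$ and independent of $\omega$. The data are then independent of the seed, so the expected regret under $Q_j$ is a lower bound on $\Reg([T])$.

The seed has the same law under $Q_j$ and $Q_j'$. Under $Q_j'$, the conditional density of $V_t$ is $\psi$ if $m_t\ne j$, and $\psi(1-\cdot)$ otherwise. These two densities differ by $\pm\theta$ on a set of measure $2\alpha$ and agree elsewhere. Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is at most $4\alpha\theta^2$. The chain rule, \eqref{eq:count} and $d\le M\le T$ give
\[
\mathrm{KL}(Q_j'\,\|\,Q_j)\le4\alpha\theta^2\Big(\frac TM+\frac3\alpha\Big)\le\frac{14\,\theta^2T}{M}\le\frac1{32}.
\]
By Pinsker's inequality, the total variation distance is at most $1/8$. Since $M\ge2$ and $T\ge24/\alpha$,
\begin{equation}\label{eq:count2}
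\E_{Q_j}N_j\le T/2+3/\alpha+T/8\le3T/4 .
\end{equation}

\noindent\textbf{Step 3: the loss gap.} Under $Q_j$, the value $\ba_t^m$ is within $1/t$ of $V_t$ for $m\ne j$, and $\ba_t^j$ is within $1/t$ of $1-V_t$. For $V$ with density $\psi$, let $J(a)=\E L(V,a)$ and $\tilde J(a)=\E L(1-V,a)$. With $L_0=\alpha(1-\alpha)/2$, direct integration gives
\[
\int_0^1L(x,\alpha)\,dx=L_0,\qquad\int_0^\alpha L(x,\alpha)\,dx=\alpha L_0,\qquad\int_{1-\alpha}^1L(x,\alpha)\,dx=\alpha L_0+\alpha^2(\tfrac12-\alpha).
\]
Thus $J(\alpha)=L_0$ and $\tilde J(\alpha)=L_0-\theta\alpha^2(1/2-\alpha)$. Both functions are $\frac12$-strongly convex on $[0,1]$, with $J'(\alpha)=-\theta\alpha(1-\alpha)$ and $\tilde J'(\alpha)=\theta\alpha^2$. So changing the level from $\alpha$ lowers either function by at most $\theta^2\alpha^2$.

The variable $V_t$ is independent of $(m_t,\alpha_t)$. By \eqref{eq:count2}, the expected regret to model $j$ at level $\alpha$ is at least
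\[
\frac T4\,\theta\alpha^2(\tfrac12-\alpha)-T\theta^2\alpha^2-2H\ \ge\ \frac T8\,\theta\alpha^2(\tfrac12-\alpha)-2H,
\]
where we used $\theta\le(1/2-\alpha)/8$. Substituting $\theta$ gives \eqref{eq:lower}. Lemma~\ref{lem:rankonly} extends the bound to all $\delta$-valid and all conservative selectors.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}(ii), upper bounds}
\label{pr:upper}
\textbf{Exact validity.} Algorithm~\ref{alg:bandit} is a bandit rule, so it is seedwise exact by Theorem~\ref{thm:char}. Define the affine function
\[
\tau_t^m(a)=\big(\I[\ba_t^m<a_t^m]-\alpha\big)(a-\ba_t^m).
\]
It satisfies $\tau_t^m(a)\le L(\ba_t^m,a)$, with equality at $a=a_t^m$, and $|\tau_t^m|\le1$ on $[0,1]$. Arm $(m,i)$ has loss $(1+\tau_t^m(i))/2\in[0,1]$. By the definition of $a_t^m$,
\[
\sum_{i\in\{0,1\}}x_t(m,i)\,\tau_t^m(i)=\big(x_t(m,0)+x_t(m,1)\big)L(\ba_t^m,a_t^m).
\]
Hence $\E\tau_t^{m_t}(i_t)=\E L(\ba_t^{m_t},\alpha_t)$. For any comparator $(m,a)$ we have $L(\ba_t^m,a)\ge(1-a)\tau_t^m(0)+a\tau_t^m(1)$. Averaging the Poly-INF guarantees for the arms $(m,0)$ and $(m,1)$ with weights $1-a$ and $a$ gives regret at most $2\cdot2\sqrt{4MT}=8\sqrt{MT}$.

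\medskip\noindent\textbf{Approximate validity.} Let $\mathcal G=\{1/T,\dots,1\}$ and $\rho=\sqrt{(T/2)\ln((MT+1)/\delta)}$. Use model $1$ at level $\alpha$ until its cumulative loss exceeds that of some pair in $[M]\times\mathcal G$ by more than $2\rho+2H$. From then on run exponential weights over these $MT$ pairs, which has regret at most $\sqrt{(T/2)\ln(MT)}$. The overshoot at the switch and the rounding to $\mathcal G$ each cost at most $1$. The total regret is at most
\[
2\rho+2H+2+\sqrt{(T/2)\ln(MT)}=\mathcal O\big(\sqrt{T\ln(1/\delta)}\big).
\]

For exchangeable data, the ranks of each single model are independent and uniform. The function $a\mapsto\int_0^1L(x,a)\,dx$ has minimum $L_0$, attained at $\alpha$. So $\E L(\ba_t^1,\alpha)\le L_0+1/t$ and $\E L(\ba_t^m,a)\ge L_0-1/t$. A switch thus requires one of $MT+1$ sums of independent $[0,1]$-valued variables to deviate from its mean by more than $\rho$, in a specified direction, at some time. By Hoeffding's maximal inequality, this has probability at most $(MT+1)e^{-2\rho^2/T}=\delta$. Without a switch the $p$-values are those of model $1$, so the selector is $\delta$-valid.\qed

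\subsection{Proof of Theorem~\ref{thm:layered}, validity and regret for LMOCP}
\label{pr:layered}
The learner used in each layer is a standard combination of Prod \citep{cesa2007}, sleeping experts \citep{freund1997} and a mixture over learning rates \citep{koolen2015}. We include its analysis for completeness.

\begin{lemma}\label{lem:prod}
For $N\ge2$ actions and at most $T$ loss vectors $c_u\in[0,1]^N$, there is a learner whose distributions $w_u$ satisfy $\sum_u(\langle w_u,c_u\rangle-c_u(i))\le2\sqrt{n\ln(NT^2)}$ over any $n$ consecutive updates, for every action $i$.
\end{lemma}
\begin{proof}
Put $\Gamma=\ln(NT^2)$, $\eta_n=\min\{1/2,\sqrt{\Gamma/n}\}$ and $\Delta_u(i)=\langle w_u,c_u\rangle-c_u(i)$. Use
\[
w_u(i)\propto\sum_{s\le u}\sum_{n\le T}\eta_n\prod_{v=s}^{u-1}\big(1+\eta_n\Delta_v(i)\big).
\]
Consider the sum of $\prod_{v=s}^{u}(1+\eta_n\Delta_v(i))$ over all $i\in[N]$ and $s,n\in[T]$, with empty products equal to $1$. Its change at update $u$ is proportional to $\sum_iw_u(i)\Delta_u(i)=0$, so it always equals $NT^2$. Each term is positive, and hence at most $NT^2$.

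Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the regret over $n$ consecutive updates is at most $\Gamma/\eta_n+\eta_nn$. This equals $2\sqrt{n\Gamma}$ if $n\ge4\Gamma$. Otherwise the trivial bound $n$ suffices.
\end{proof}

\begin{lemma}\label{lem:sample}
Fix the data, and let $D$ contain each $s<t$ independently with probability $q$. Then the deviation $\nu_t(D):=\max_{m,y}|\ba_t^m(y;D)-\ba_t^m(y;[t-1])|$ satisfies $\E\nu_t(D)\le2\sqrt{\ln(2MT)/(qt)}$.
\end{lemma}
\begin{proof}
Condition on $|D|=n\ge1$. There are at most $Mt$ sets of the form $\{s<t:S^m(Z_s)\ge x\}$. For each of them, the difference between its frequencies in $D$ and in $[t-1]$ is centered and sub-Gaussian with variance proxy $1/(4n)$. This is Hoeffding's bound for sampling without replacement \citep{hoeffding1963}. The largest absolute difference therefore has mean at most $\sqrt{\ln(2MT)/(2n)}$.

Both $\ba_t^m(y;D)$ and $\ba_t^m(y;[t-1])$ exceed the corresponding frequency by an amount in $[0,1/(n+1)]$. Hence
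\[
\E\big[\nu_t(D)\,\big|\,|D|=n\big]\le2\sqrt{\ln(2MT)/(n+1)},
\]
which is also true for $n=0$. Jensen's inequality and $\E[1/(|D|+1)]\le1/(qt)$ complete the proof.
\end{proof}

\noindent\textbf{Validity.} Fix the seed, and let $(Z_1,\dots,Z_n)$ be exchangeable. Let $\mathcal F_k$ be generated by the pairs $(Z_t,U_t)$ with $t\le n$ and $k_t>k$. Every input to $\mathcal A_k$ is $\mathcal F_k$-measurable. So are all the models chosen in layer $k$, and all $p$-values from deeper layers.

Given $\mathcal F_k$, the data in layer $k$ are exchangeable, and they are ranked among themselves under a prescribed sequence of models. A prescribed sequence is a bandit rule. By the sufficiency part of Theorem~\ref{thm:char}(i), the $p$-values of layer $k$ are conditionally independent and uniform. In particular, they are independent of all deeper $p$-values. Only finitely many layers are nonempty, so induction from the deepest one proves part (i).

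\medskip\noindent\textbf{Regret.} Each learner sees a random sample of the rounds, as in label-efficient prediction \citep{cesa2005}. Fix the data, the interval $I$ and an action $i=(m,a)$. Let $q_k=\P(k_t>k)=\epsilon2^{-k}$, and note that $\pi_k\ge q_k$. Write
\[
D_t^{=k}=\{s<t:k_s=k\},\qquad D_t^{>k}=\{s<t:k_s>k\}.
\]
Let $c_t(D)$ be the loss vector under calibration set $D$, and let $c_t^*=c_t([t-1])$. Let $w_t^k$ be the distribution of $\mathcal A_k$ at the start of round $t$, and let $e_i$ be the point mass at $i$.

The $n_k$ rounds of $I$ with $k_t>k$ are consecutive updates of $\mathcal A_k$. There are at most $MT$ actions, so Lemma~\ref{lem:prod} gives
\[
\sum_{t\in I}\I[k_t>k]\,\langle w_t^k-e_i,\,c_t(D_t^{>k})\rangle\le2\sqrt{3n_k\ln(2MT)} .
\]
The inner product depends only on $k_1,\dots,k_{t-1}$, and $\E n_k=q_k|I|$. Taking expectations and dividing by $q_k$ yields
\begin{equation}\label{eq:perlayer}
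\sum_{t\in I}\E\langle w_t^k-e_i,\,c_t(D_t^{>k})\rangle\le2\sqrt{3|I|\ln(2MT)/q_k}.
\end{equation}
By the Lipschitz property,
\[
\langle w_t^k,c_t(D_t^{=k})\rangle-c_t^*(i)\le\langle w_t^k-e_i,\,c_t(D_t^{>k})\rangle+\lambda\nu_t(D_t^{=k})+2\lambda\nu_t(D_t^{>k}).
\]
Combining \eqref{eq:perlayer}, Lemma~\ref{lem:sample} and $\sum_{t\in I}t^{-1/2}\le2\sqrt{|I|}$, we obtain
\[
\sum_{t\in I}\E\big[\langle w_t^k,c_t(D_t^{=k})\rangle-c_t^*(i)\big]\le(2\sqrt3+12\lambda)\sqrt{|I|\ln(2MT)/q_k}.
\]
Since $k_t$ is independent of the earlier layers, the left side of \eqref{eq:layered} is the average of these quantities with weights $\pi_k$. Finally,
\[
\sum_{k\ge0}\frac{\pi_k}{\sqrt{q_k}}=\frac{1-\epsilon}{\sqrt\epsilon}+\sqrt\epsilon\sum_{k\ge1}2^{-k/2}=\frac{1+\sqrt2\,\epsilon}{\sqrt\epsilon}\le\frac2{\sqrt\epsilon}.
\]
As $4\sqrt3\le7$, this proves \eqref{eq:layered}.\qed

\end{document}
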